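# Quasi-Gauss-Newton Methods: A Short Local Convergence Proof for Broyden's Update and a Counterexample for the Convex Update

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kim and Tewarson state that two Quasi-Gauss-Newton methods converge superlinearly, one with Broyden's update and one with a convex combination of two updates. We consider both near a root where the Jacobian is nonsingular and satisfies a Lipschitz condition, with an accurate initial matrix. For Broyden's update, the theorem is derived from a single descent inequality. For the convex update, the theorem is false: smooth counterexamples exist in every dimension $n\ge2$. Local Q-superlinear convergence is restored by changing the weight in the combination. With the original weight, a run converging to the root is R-superlinear if its matrices and their inverses stay bounded.

## 1. INTRODUCTION

Let $x^*$ be a solution of the nonlinear system

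$$f(x)=0, \tag{1}$$

where $f$ maps an open convex set $D\subseteq R^n$ into $R^n$. Given an approximation $B$ to the Jacobian $J(x)$, a Quasi-Gauss-Newton method moves from $x$ to $\bar x=x+s$, where

$$B^\top Bs=-B^\top f(x). \tag{2}$$

For nonsingular $B$, this means $Bs=-f(x)$.

Kim and Tewarson [1] state two superlinear convergence theorems for such methods. The first, [1, Theorem 3.3], concerns the method of Wang and Tewarson [2], which uses Broyden's update [3]. We give a short proof of it at full strength in Theorem 3.1. The second, [1, Theorem 3.7], concerns the method proposed in [1]. **We cannot give a simpler proof of that theorem, because it is false**, as Theorem 3.5 shows. Theorems 3.6 and 3.7 below take its place. The former changes one scalar in the algorithm, and the latter is a weaker, conditional result for the unchanged algorithm.

Superlinear convergence with Broyden's update is due to Broyden, Dennis and Moré [4]. The textbook proof [5, Section 8.2], which [1] follows, establishes bounded deterioration, then linear convergence, and then the criterion of Dennis and Moré [6]. The argument closest to ours is that of Lin, Ye and Zhang [7], who work with the squared Frobenius error and pass from linear convergence to an explicit superlinear rate; see also Griewank [8]. Our simplification is to put the errors of the matrix and the iterate into one decreasing quantity, so that these stages are no longer needed.

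Theorem 3.7 rests on Gay's finite termination theorem [9], which we reprove with nested subspaces in the spirit of O'Leary [10]. The counterexample fits a function to a prescribed run by means of cutoff functions, a standard device recently used for BFGS in [11]. We know of no earlier counterexample to [1, Theorem 3.7].

### Jacobian Approximations

Write $\bar f=f(\bar x)$, $y=\bar f-f(x)$ and $t=-B^\top f(x)=B^\top Bs$. Since $y-Bs=\bar f$, the updates of interest have the form

$$\bar B=B+\bar fz^\top,\qquad z=z(B,s)=(1-\mu)\frac{s}{s^\top s}+\mu\frac{t}{s^\top t}. \tag{3}$$

For every weight $\mu$ we have $z^\top s=1$, and hence the secant equation $\bar Bs=y$. Broyden's update is the case $\mu=0$. The idea of combining the two terms comes from [12].

## 2. QUASI-GAUSS-NEWTON METHODS

In [1,2], equation (2) is solved by updating a factorization of $B^\top B$. In exact arithmetic this has no effect on the iterates, so we omit it.

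ALGORITHM 2.1.

$$
\begin{array}{ll}
\text{Given} & x_0\in D,\ B_0\in R^{n\times n}.\\
\text{Do for} & k=0,1,\dots,\ \text{until } f(x_k)=0:\\
& \text{solve } B_ks_k=-f(x_k),\\
& x_{k+1}:=x_k+s_k,\qquad z_k:=z(B_k,s_k),\\
& B_{k+1}:=B_k+f(x_{k+1})z_k^\top .
\end{array}
$$

The sequence of pairs $(x_k,B_k)$ is a *run*. It *breaks down* if $B_k$ is singular while $f(x_k)\ne0$. With $\mu=0$ we obtain the *QGN method*, which is [1, Algorithm 2.2].

### Methods Using a Convex Update

The *convex method*, which is [1, Algorithm 2.4], takes

$$\mu=\frac{(s^\top t)^2}{(s^\top s)(t^\top t)}. \tag{4}$$

Throughout, $\|\cdot\|$ is the $l_2$ norm and $\|\cdot\|_F$ is the Frobenius norm.

LEMMA 2.2. *Let $B$ be nonsingular, $s\neq0$ and $P=sz^\top$, with the weight (4). Then*

$$\|s\|^2\|z\|^2=1+\mu-\mu^2\le\tfrac54,$$

*and $\|I-P\|>1$ unless $t$ is parallel to $s$.*

PROOF. Expanding (3) gives $\|s\|^2\|z\|^2=(1-\mu)^2+2\mu(1-\mu)+\mu$. If $t$ is not parallel to $s$, then $0<\mu<1$. Scale $s$ to unit length and write $z=s+\beta u$ with a unit vector $u\perp s$. Then $(I-P)u=u-\beta s$ has length $\|z\|>1$. ∎

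The proof of [1, Theorem 3.4], on which [1, Theorem 3.7] depends, uses $\|I-P\|=1$ for this same $P$. That step is therefore invalid.

We also consider a *reweighted method*. For a fixed $\theta\in[0,1]$, it takes

$$\mu=\frac{\theta\,s^\top t}{(1-\theta)\,s^\top s+\theta\,s^\top t}. \tag{5}$$

It needs no inner products beyond those in (4).

## 3. CONVERGENCE ANALYSIS

We use the following hypothesis.

**(H)** The map $f$ is differentiable on $D$, $x^*\in D$, $f(x^*)=0$, the matrix $J_*=J(x^*)$ is nonsingular, and

$$\|J(x)-J_*\|\le\gamma\|x-x^*\|\qquad\text{for all }x\in D.$$

Let $e_k=x_k-x^*$ and $q_k=\|e_{k+1}\|/\|e_k\|$. If a run stops at $x^*$, put $e_k=0$ and $q_k=0$ from then on. Convergence is *Q-superlinear* if $q_k\to0$, and *R-superlinear* if $\|e_k\|^{1/k}\to0$.

The two theorems of [1] assert that, under (H), every run with $\|e_0\|$ and $\|B_0-J_*\|$ small enough is well defined and converges Q-superlinearly to $x^*$. The nonsingularity and smallness assumptions are left implicit in the statements there, but the argument relies on them.

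For a single step we drop the index, mark new quantities with a bar, and write

$$E=J_*^{-1}B-I,\qquad h=\gamma\|J_*^{-1}\|\,\|e\|,\qquad \eta=\frac{\|Es\|}{\|s\|}.$$

### Convergence of the QGN Method

THEOREM 3.1. (SUPERLINEAR CONVERGENCE). *Assume (H) and put $\Phi=\|E\|_F^2+4h^2$. Suppose that $\Phi_0\le1/16$ and that $D$ contains the closed ball of radius $\|e_0\|$ about $x^*$. Then the QGN method is well defined and*

$$\sum_{k\ge0}q_k^2\le4\Phi_0 .$$

*In particular, $x_k\to x^*$ Q-superlinearly, and $\|e_k\|\le(4\Phi_0/k)^{k/2}\|e_0\|$ for $k\ge1$.*

PROOF. Consider a step with $0<\|e\|\le\|e_0\|$ and $\Phi\le1/16$. Then $h\le1/8$ and $\|E\|\le1/4$, so $B$ is nonsingular. The map $g(u)=J_*^{-1}f(u)-(u-x^*)$ vanishes at $x^*$, and by (H) it is $h$-Lipschitz on the ball $\|u-x^*\|\le\|e\|$. In particular $f(x)\ne0$, so $s\ne0$. The equations $Bs=-f(x)$ and $\bar Bs=y$ read

$$\bar e=-Es-g(x),\qquad \bar Es=g(\bar x)-g(x).$$

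The first gives $q\le\eta(1+q)+h$. As $\eta\le1/4$,

$$q\le\tfrac43(\eta+h)\le\tfrac12,\qquad\text{and so}\qquad q^2\le4(\eta^2+h^2). \tag{6}$$

Thus $\bar x$ lies in the ball, and

$$\|\bar Es\|\le h\|s\|,\qquad \bar h\le h/2. \tag{7}$$

Broyden's update leaves $E$ unchanged on $s^\perp$. Computing Frobenius norms in an orthonormal basis containing $s/\|s\|$, we get $\|\bar E\|_F^2\le\|E\|_F^2-\eta^2+h^2$. Therefore

$$\bar\Phi\le\Phi-\eta^2-2h^2\le\Phi-\tfrac14q^2. \tag{8}$$

Either $\bar x=x^*$ or the next step meets the same conditions, and summing (8) gives $\sum q_k^2\le4\Phi_0$. The rate is the arithmetic-geometric mean inequality for $q_0^2,\dots,q_{k-1}^2$. ∎

### Failure of the Convex Method

In this subsection $\mu$ is given by (4), and we work in $R^2$ with standard basis $u_1,u_2$. On a suitable affine map, the method reaches the root in three steps while the error in its matrix grows. A small change of the map near the root then starts three more such steps, and the process can be repeated.

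For a nonsingular matrix $A$ and numbers $\alpha\ge0$, $\xi>0$, define

$$S_\alpha=\begin{pmatrix}1&\alpha\\0&1\end{pmatrix},\qquad w=\begin{pmatrix}1\\ \xi\end{pmatrix},\qquad \zeta=u_1^\top z(AS_\alpha,w),\qquad p=1-\alpha\xi\zeta,$$

$$B'=A\begin{pmatrix}p&\alpha\zeta\\0&1\end{pmatrix},\qquad \tau=u_2^\top z(B',u_1)\quad(\text{if }p\ne0).$$

LEMMA 3.2. *Apply the convex method to an affine map $L$ with linear part $A$. Suppose that $B_0=AS_\alpha$ and $s_0=\rho w$, where $\alpha,\rho>0$. Then $B_1=B'$ and $L(x_1)=-\rho\alpha\xi Au_1\ne0$. If $p\notin\{0,1\}$, the run stops at $x_3$, and*

$$s_1=\frac{\rho\alpha\xi}{p}u_1,\qquad B_2=B_3=AS_{\alpha'},\qquad \alpha'=\alpha\zeta(1+\xi\tau).$$

PROOF. If $B=A(I+u_1a^\top)$, the residual after the step $s$ is $(A-B)s=-(a^\top s)Au_1$. The update therefore keeps the form of $B$ and replaces $a$ by $a-(a^\top s)z(B,s)$. This vector is unchanged when $s$ is multiplied by a nonzero scalar.

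Initially $a=(0,\alpha)^\top$. Since $z^\top w=1$, we have $z(B_0,w)=(\zeta,(1-\zeta)/\xi)^\top$. The first step thus gives the stated residual and $a=\alpha\zeta(-\xi,1)^\top$, that is, $B_1=B'$.

As $B'u_1=pAu_1$, the step $s_1$ is as stated, and $L(x_2)=(1-p)As_1\ne0$. Since $z(B',u_1)=(1,\tau)^\top$, the second update gives $a=(0,\alpha')^\top$. The third step is parallel to $u_1$, so $a^\top s_2=0$. Hence $L(x_3)=0$ and $B_3=B_2$. ∎

LEMMA 3.3. *Whenever $\tau$ is defined, $|\tau|\le1/2$. Moreover, there is an open ball $\Omega$ of matrices, with only nonsingular matrices in its closure, such that for all $A\in\Omega$ and $0\le\alpha\le5$,*

$$
\begin{array}{ll}
0.995<\zeta<1\ \text{ and }\ \tau>8/65, & \text{if }\xi=1/20,\\
0.24<\zeta<0.26, & \text{if }\xi=1.
\end{array}
$$

PROOF. The vector $B'^\top B'u_1$ is a positive multiple of some $(1,\kappa)^\top$. Then (3) and (4) give $\tau=\kappa/(1+\kappa^2)$, so $|\tau|\le1/2$.

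Take $A=\begin{pmatrix}1&1\\0&K\end{pmatrix}$. For $B=AS_\alpha$ and $s=w$,

$$t=\bigl(1+(1+\alpha)\xi\bigr)\begin{pmatrix}1\\1+\alpha\end{pmatrix}+K^2\xi u_2 .$$

As $K\to\infty$, the direction of $t$ tends to $u_2$, uniformly for $\alpha\in[0,5]$. Hence $\mu\to\xi^2/(1+\xi^2)$ and $\zeta\to(1+\xi^2)^{-2}$. The last limit lies in $(0.995,1)$ for $\xi=1/20$, and equals $1/4$ for $\xi=1$. Fix $K$ so large that the bounds on $\zeta$ hold.

For $\xi=1/20$ we now have $3/4<p\le1$ and $B'=\begin{pmatrix}p&1+\alpha\zeta\\0&K\end{pmatrix}$. Thus $\kappa=(1+\alpha\zeta)/p\in[1,8)$, which gives $\tau>8/65$. By continuity and the compactness of $[0,5]$, these strict inequalities persist on a small ball about $A$. ∎

A *stage with defect $\alpha$* consists of a $C^\infty$ map $F:R^2\to R^2$ and a run for $F$ that stops at $x_k$, $k\ge1$, such that for some $A\in\Omega$,

$$F(x)=A(x-x_k)\ \text{ near }x_k,\qquad B_k=AS_\alpha .$$

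We change maps in the following way. Suppose that $F$ equals an affine map $L$ near a point $c$, and let $U$ be a neighborhood of $c$. Fix a $C^\infty$ cutoff $\chi$ that equals $1$ on a ball $V$ about $c$ and has compact support in the part of $U$ where $F=L$. To *insert* an affine map $\tilde L$ is to replace $F$ by

$$\tilde F=F+\chi\,(\tilde L-L).$$

Then $\tilde F=\tilde L$ on $V$, and $\tilde F-F\to0$ in every $C^m$ norm as $\tilde L\to L$.

LEMMA 3.4. *Consider a stage with defect $\alpha\in(0,5]$ and a neighborhood $U$ of $x_k$ containing no earlier iterate. An insertion in $U$, arbitrarily small in any given $C^m$ norm, can preserve $x_0,\dots,x_k$ and $B_0,\dots,B_{k-1}$ and prolong the run in any one of the following ways.*

(i) *Three more iterates in $U$ lead to a stage with defect in $[1.001\alpha,\,1.025\alpha]$, and $\|s_{k+1}\|\ge(\alpha/21)\|s_k\|$.*

(ii) *If $\alpha\le2$, three more iterates in $U$ lead to a stage with defect in $(0,\alpha/2]$.*

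(iii) *If $\alpha\ge4.5$, the run breaks down at $x_{k+1}\in U$.*

(iv) *If $\alpha\ge4.5$, the run reaches $x_{k+1}\in U$ and then takes a step of length at least $2$.*

*In each case, the inserted map has its linear part in $\Omega$ and its zero in $V$.*

PROOF. Since $F(x_k)=0$, we have $B_{k-1}=B_k=AS_\alpha$. For small $\rho>0$ and $\xi\in[1/20,1]$, put

$$\tilde B=B_{k-1}\bigl(I+\rho wz_{k-1}^\top\bigr)^{-1},\qquad \tilde A=\tilde BS_\alpha^{-1},\qquad \tilde L(x)=\tilde A(x-x_k)-\rho\tilde Bw .$$

As $\rho\to0$, the map $\tilde L$ tends to $A(x-x_k)$, uniformly in $\xi$. So for small $\rho$, the insertion of $\tilde L$ is as small as required, $\tilde A\in\Omega$, and $V$ contains both $x_k+\rho w$ and the zero of $\tilde L$.

The values at $x_0,\dots,x_{k-1}$ are untouched, so the run arrives at $x_k$ as before. It now finds the residual $-\rho\tilde Bw$ there, and its $k$th matrix becomes

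$$B_{k-1}-\rho\tilde Bwz_{k-1}^\top=\tilde B=\tilde AS_\alpha .$$

Hence $s_k=\rho w$. Lemma 3.2, with $\tilde A$ in place of $A$, describes the run for as long as it stays in $V$.

For (i), take $\xi=1/20$. Then $3/4<p<1$, so the new steps are $O(\rho)$ and the iterates stay in $V$ for small $\rho$. By Lemma 3.3,

$$1.001<0.995\left(1+\tfrac{2}{325}\right)<\zeta(1+\xi\tau)<1.025 .$$

Also $\|s_{k+1}\|/\|s_k\|=\alpha/(p\sqrt{401})\ge\alpha/21$.

For (ii), take $\xi=1$. Then $0.48<p<1$, the iterates again stay in $V$, and $0.12<\zeta(1+\tau)<0.39$.

For (iii) and (iv), fix a small $\rho$. The number $p$, computed from $\tilde A$, is a continuous function of $\xi$. It exceeds $3/4$ at $\xi=1/20$, and is less than $1-4.5(0.24)<0$ at $\xi=1$. It therefore takes every value in $[0,3/4]$. The value $p=0$ makes $B_{k+1}$ singular, with a nonzero residual. A sufficiently small positive value gives $\|s_{k+1}\|\ge\rho\alpha/(20p)\ge2$. ∎

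THEOREM 3.5. (COUNTEREXAMPLES). *Let $n\ge2$. Each of the following holds for some $C^\infty$ map $f:R^n\to R^n$ that satisfies (H) and has a globally Lipschitz Jacobian.*

(a) *Every neighborhood of $(x^*,J_*)$ contains a pair $(x_0,B_0)$ from which the convex method is well defined and converges to $x^*$, with $B_k$ and $B_k^{-1}$ bounded, but not Q-superlinearly.*

(b) *Every neighborhood of $x^*$ contains a point $x_0$ from which the convex method, started with $B_0=J(x_0)$, breaks down. It also contains a point from which the method, started in the same way, reaches an iterate with $\|e_k\|>1$.*

PROOF. It suffices to treat $n=2$. For larger $n$, append the identity map in the other variables, start these variables at zero, and extend $B_0$ by an identity block. The vectors $f(x_k)$, $s_k$, $t_k$ and $z_k$ then stay in the first two coordinates.

*Starting a run.* Suppose that $F(x)=A(x-c)$ on an open ball about $c$, with $A\in\Omega$. Choose $x_0\ne c$ in that ball, as near to $c$ as desired, and let $B_0=F'(x_0)=A$. Then $x_1=c$ and $B_1=A$. Insert $AS_\alpha^{-1}(x-c)$ in a neighborhood of $c$ that excludes $x_0$. For small $\alpha\in(0,1)$, this is an arbitrarily small change, and it yields a stage with defect $\alpha$.

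*Passing to the limit.* Begin with $F_0(x)=A_0x$, where $A_0\in\Omega$. We make an infinite sequence of insertions, each of which starts a run or prolongs the current run by Lemma 3.4. Each resulting map $F_m$ equals $A_m(x-c_m)$ near the zero $c_m$ of the last inserted map, with $A_m\in\Omega$.

The next insertion is made in a ball $U_m$ about $c_m$, of radius at most $2^{-m}$, with $\|F_{m+1}-F_m\|_{C^m}\le2^{-m}$. We require that $\overline{U_m}\subset U_{m-1}$ and that $U_m$ contain no iterate constructed so far, except possibly $c_m$. When a run is started, its $x_0$ is chosen in $U_{m-1}$ before $U_m$ is chosen. Here $U_{-1}=R^2$.

Then $F_m$ converges, uniformly with each derivative, to a $C^\infty$ map $f$. This map is linear outside $U_0$, so its Jacobian is globally Lipschitz. The points $c_m$ converge to a point $x^*$, and

$$f(x^*)=\lim F_m(c_m)=0,\qquad J_*=\lim A_m\in\overline\Omega .$$

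Thus (H) holds. Once an iterate differs from the current $c_m$, the value and derivative there are never changed again. The constructed runs are therefore runs for $f$, and each has $B_0=J(x_0)$.

*Proof of (a).* Start one run. In round $j=1,2,\dots$, apply (i) until the defect exceeds $1$, and then apply (ii) $j$ times. The defect never exceeds $1.025$, so all these moves are allowed. The run is infinite, and it converges to $x^*$ because the balls $U_m$ shrink to $x^*$. Its matrices after $B_0$ have the forms in Lemma 3.2 with $A\in\Omega$, defects at most $1.025$, $0<\zeta<1$ and $0.48<p<1$. Hence they and their inverses are bounded.

In each round, the last application of (i) begins with a defect above $0.9$. So $\|s_{k+1}\|/\|s_k\|>1/24$ for infinitely many $k$. Q-superlinear convergence would imply $\|s_k\|/\|e_k\|\to1$ and hence $\|s_{k+1}\|/\|s_k\|\to0$. Thus no tail of the run converges Q-superlinearly.

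The defects at the beginnings of the rounds tend to zero. Along the corresponding indices, $(x_k,B_k)\to(x^*,J_*)$. Each of these pairs can serve as a starting pair, and the run from it is a tail of our run.

*Proof of (b).* Start a run and apply (i) until the defect is at least $4.5$. It is then below $5$, so we may end the construction of this run with (iii) or (iv). Start a new run near the current zero and repeat, using (iii) and (iv) alternately. The starting points tend to $x^*$. The runs ended by (iii) break down. All but finitely many of the others take a step of length at least $2$ from a point at distance less than $1$ from $x^*$. ∎

### Convergence of the Reweighted Method

With the weight (5), the vector $z$ in (3) becomes

$$z=\frac{Ms}{s^\top Ms},\qquad M=(1-\theta)I+\theta B^\top B .$$

This is Broyden's update in the inner product $\langle u,v\rangle_B=u^\top Mv$. Weighted norms are a classical tool for secant updates [4]. Here we let the norm vary with $B$, and the proof of Theorem 3.1 carries over.

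THEOREM 3.6. *Assume (H) and fix $\theta\in[0,1]$. If $\|e_0\|$ and $\|B_0-J_*\|$ are small enough, the reweighted method is well defined, $x_k\to x^*$ and $\sum q_k^2<\infty$. In particular, the convergence is Q-superlinear.*

PROOF. Below, $c$, $C$, $c_1$ and $C_1$ are positive constants depending only on $J_*$ and $n$, and $c$, $C$ may change from line to line. For $\|E\|\le1/2$, the norms $|u|_B=\langle u,u\rangle_B^{1/2}$ are uniformly equivalent to $\|u\|$. Put

$$N(B)=\operatorname{tr}(EM^{-1}E^\top)=\sum_i\|Ev_i\|^2,$$

where $\{v_i\}$ is any orthonormal basis for $\langle\cdot,\cdot\rangle_B$. Then $c\|E\|_F^2\le N(B)\le C\|E\|_F^2$.

Consider a step with $\|E\|$ and $\|e\|>0$ small. The derivation of (6) and (7) used only $Bs=-f(x)$ and $\bar Bs=y$, so both still hold. From $\bar f=J_*(\bar E-E)s$ we obtain $\|\bar f\|\le C(\eta+h)\|s\|$. Since $\|z\|\le C/\|s\|$, it follows that $\|\bar E\|\le1/2$.

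On $W=\{u:z^\top u=0\}$ we have $\bar B=B$. Hence $\bar E=E$ on $W$, and the two inner products agree there. The vector $s$ is orthogonal to $W$ for $\langle\cdot,\cdot\rangle_B$. Choose $v\in W$ so that $s-v$ is orthogonal to $W$ for $\langle\cdot,\cdot\rangle_{\bar B}$. Completing a common orthonormal basis of $W$ in the two inner products gives

$$N(\bar B)-N(B)=\frac{\|\bar Es-Ev\|^2}{|s-v|_{\bar B}^2}-\frac{\|Es\|^2}{|s|_B^2}. \tag{9}$$

Because $\bar Bs=Bs+\bar f$,

$$|v|_B^2=\langle v,s\rangle_{\bar B}=\langle v,s\rangle_B+\theta(Bv)^\top\bar f=\theta(Bv)^\top\bar f .$$

Thus $\|v\|\le C(\eta+h)\|s\|$. Also $|s-v|_{\bar B}\ge c|s-v|_B\ge c|s|_B$. For small $\|E\|$, (7) and (9) now yield

$$N(\bar B)-N(B)\le C\bigl(h^2+\|E\|^2\eta^2\bigr)-c\eta^2\le C_1h^2-c_1\eta^2 .$$

Set $\Psi=N(B)+2(C_1+c_1)h^2$. By (6) and (7),

$$\bar\Psi\le\Psi-c_1(\eta^2+h^2)\le\Psi-\tfrac14c_1q^2 .$$

Since $\Psi$ and $\|e\|$ do not increase, the smallness conditions hold at every step if $\Psi_0$ and $\|e_0\|$ are small enough. Summing completes the proof. ∎

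### A Conditional Result for the Convex Method

THEOREM 3.7. *Assume (H). Suppose that an infinite run of the convex method converges to $x^*$, with $B_k$ and $B_k^{-1}$ bounded. Then $\|e_{k+2n}\|/\|e_k\|\to0$. In particular, the convergence is R-superlinear.*

PROOF. Suppose instead that $\|e_{k+2n}\|\ge c\|e_k\|$ for some $c>0$ and infinitely many $k$. The hypotheses give $\|e_{i+1}\|\le C\|e_i\|$ for large $i$. So for these $k$ and $0\le j\le2n$, the norms of $e_{k+j}$ and $s_{k+j}$ lie between fixed positive multiples of $\|e_k\|$. By Lemma 2.2, the vectors $\|e_k\|z_{k+j}$ are bounded. Along a subsequence, therefore,

$$\frac{e_{k+j}}{\|e_k\|}\to\hat e_j\ne0,\qquad \frac{s_{k+j}}{\|e_k\|}\to\hat s_j\ne0,\qquad \|e_k\|z_{k+j}\to\hat z_j,\qquad J_*^{-1}B_{k+j}\to G_j,$$

with each $G_j$ nonsingular. By (H), for $j<2n$,

$$G_j\hat s_j=-\hat e_j,\qquad \hat e_{j+1}=\hat e_j+\hat s_j,\qquad G_{j+1}=G_j+\hat e_{j+1}\hat z_j^\top,\qquad G_{j+1}\hat s_j=\hat s_j .$$

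Let $j\le2n-2$, and let $X$ be a $G_j$-invariant subspace containing $\hat e_j$. Then $X$ contains $\hat s_j$ and $\hat e_{j+1}$, so it is $G_{j+1}$-invariant and contains $\hat s_{j+1}$.

The subspace $X'=(I-G_{j+1})X$ has smaller dimension, since $I-G_{j+1}$ annihilates $\hat s_j$. It is $G_{j+1}$-invariant and contains $\hat e_{j+2}=(I-G_{j+1})\hat s_{j+1}$. Hence it is also $G_{j+2}$-invariant.

Starting with $X=R^n$ and applying this $n$ times gives $\hat e_{2n}=0$, a contradiction. The last assertion follows by considering each residue class of $k$ modulo $2n$. ∎

### Comparison of the Results

Theorem 3.1 uses the mean value inequality, Pythagoras' theorem and one telescoping sum. The Frobenius norm identity in it is classical [4,5]. Unlike the proofs in [1,5], it needs no bounded deterioration theorem, square root estimate or Dennis–Moré criterion. Unlike those in [1,5,7], it needs no preliminary induction bounding the accumulated matrix error by a geometric series. Inequality (8) both keeps the method well defined and gives the rate.

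For the convex method with $n\ge2$, Theorem 3.5(a) shows that the conclusion of Theorem 3.7 cannot be raised to Q-superlinear convergence. Theorem 3.5(b) shows that its hypotheses do not follow from an accurate start, even with the exact initial Jacobian. These examples are specially constructed. They say nothing about how often failure occurs, and they do not conflict with the experiments reported in [1]. We have not tested the weight (5) numerically.
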